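# Oracle Error Bounds for Variable Inclusion and Shrinkage Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The VISA procedure of Radchenko and James undoes the shrinkage of the Lasso and the Dantzig selector while still admitting variables that they overlooked. Its known error bound does not reflect these gains. The bound grows with the number of false positives, $k$, and charges a factor of $\log p$ to every variable in the model. We remove both features. For an arbitrary design, we show that $p$ can be replaced by the observed number of variables whose covariances come close to the VISA boundary. Under sparse eigenvalue conditions, we obtain a bound that is free of $k$, and of minimax order, along the whole path. When the restricted isometry constant is below $1/\sqrt2$, we show that repeated sweeps of the LARS version of VISA remove the shrinkage at a geometric rate. The squared error that remains is of the oracle order $\sigma^2S$, where $S$ is the sparsity, plus the sum of squares of the weak coefficients. The geometric rate is sharp up to a constant factor per sweep.

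*Some key words:* Dantzig Selector; Lasso; Oracle Rate; Selection Bias; VISA.

## 1 Introduction

Consider the linear regression model

$$\mathbf Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$

where $X$ has $p\ge2$ columns of norm one and $\beta$ has at most $S$ non-zero entries, $1\le S\le p$. For large $p$, two standard estimators are the Lasso (Tibshirani, 1996) and the Dantzig selector (Candes and Tao, 2007). On well conditioned designs their squared error is of order $\sigma^2S\log p$ (Zhang and Huang, 2008; Bickel *et al.*, 2009). A smaller tuning parameter gives the minimax order $\sigma^2S\log(ep/S)$ (Ye and Zhang, 2010; Bellec *et al.*, 2018). Both methods shrink large coefficients, which keeps them from the order $\sigma^2S$ attained by ordinary least squares (OLS) on the true model.

Radchenko and James (2008) introduced Variable Inclusion and Shrinkage Algorithms (VISA) to correct this. Their main result, Theorem 1 of that paper, is that with high probability a VISA estimator with $k$ false positives satisfies

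$$\|\hat\beta-\beta\|_2\le\frac{(S+k)^{1/2}}{\phi(S+k)}(\lambda_\infty+\tau_p).\tag{2}$$

Here $\lambda_\infty=\|X^T(\mathbf Y-X\hat\beta)\|_\infty$, $\tau_p=\sigma\sqrt{2(1+a)\log p}$ for a fixed $a>0$, and $\phi(m)$ is the smallest eigenvalue among the matrices $X_J^TX_J$ with $|J|\le m$. Nothing in (2) controls $k$. In addition, (2) is never smaller than $\tau_p\sqrt S$, so it cannot show that VISA has a better rate than the estimators it starts from.

Later work approaches the logarithmic factor in two ways. The first studies the cost of selection. For OLS after an arbitrary selection step, Belloni and Chernozhukov (2013) obtain a noise term of order $\sigma^2(S+k\log p)$. For the Lasso itself one can compare with the noiseless problem. Van de Geer (2018) bounds the distance between the two fits by the number of nearly active constraints, and Zhao *et al.* (2021) give conditions under which the selected model is essentially non-random. These arguments use the stability of the Lasso fit, whereas the VISA fit is a discontinuous function of the data. Zrnic and Fithian (2024) allow general selection rules, but correct for every model that a plausible perturbation of the data could produce.

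The second approach uses other estimators, such as multi-stage methods (Zhang, 2009; Liu *et al.*, 2012), sorted concave penalties (Feng and Zhang, 2019) and iterative hard thresholding (Ndaoud, 2020). The best of these bounds have order

$$\sigma^2\{S+S_1\log(ep/S)\},\tag{3}$$

where $S_1$ counts the non-zero coefficients below a multiple of $\sigma\sqrt{\log(ep/S)}$.

We make three contributions. First, with no assumptions beyond those behind (2), we replace $p$ by an observable and often far smaller number. This covers both published versions of VISA, and hence the Dantzig selector. Second, under sparse eigenvalue conditions we eliminate $k$ and show that the noise term has the oracle order, even when false positives are present. Third, we analyze VISA with additional steps, an extension that Radchenko and James suggest but do not study. We obtain (3) with its second term reduced to the sum of squares of the weak coefficients.

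Section 2 reviews VISA and gives the first two results. Section 3 treats the additional steps, and Section 4 discusses limitations. All proofs are in the appendices.

## 2 Methodology

We fix notation in Section 2.1, recall the two versions of VISA in Sections 2.2 and 2.3, and state our bounds for them in Section 2.4.

### 2.1 General Framework

The columns $\mathbf x_j$ of $X$ are centered, so an intercept plays no role. Write $K$ for the support of $\beta$, $P_J$ for the projection onto the columns in $J$, and $Q_J=I-P_J$. A coefficient vector $b$ has residual $r=\mathbf Y-Xb$ and covariances $c_j=\mathbf x_j^Tr$. A VISA path $\beta_\lambda(s)$ maintains $\max_j|c_j|\le\lambda$ while sending selected covariances to zero. If an optimization problem has several solutions, we take the lexicographically smallest.

### 2.2 The LARS Version

VISA$_L$ starts at the Lasso solution, which minimizes $\frac12\|\mathbf Y-Xb\|_2^2+\lambda\|b\|_1$. Its initial model is $\mathcal A_1=\{j:|c_j|=\lambda\}$. The path then proceeds in *sweeps*. Sweep $l$ covers $(l-1)\lambda\le s\le l\lambda$ and obeys three rules.

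1. The covariances in $\mathcal A_l$ move linearly from $\pm\lambda$ to zero.
2. The covariances in $\mathcal A_1,\dots,\mathcal A_{l-1}$ stay at zero.
3. Any other variable whose covariance reaches $\pm\lambda$ joins the model and the set $\mathcal A_{l+1}$. Its covariance is held fixed for the rest of the sweep.

With current model $\mathcal A$, the coefficients therefore move in the direction $(X_{\mathcal A}^TX_{\mathcal A})^{-1}\mathbf s_{\mathcal A}$, where $\mathbf s_{\mathcal A}$ holds the signs of the covariances on $\mathcal A_l$ and is zero elsewhere. Should the matrix become singular, the path stays where it is. The published algorithm performs two sweeps, so that $0\le s\le2\lambda$.

### 2.3 The Dantzig Version

For $0\le s\le2\lambda$, VISA$_D$ minimizes $\|b\|_1$ subject to

$$|c_j|\le\lambda\ \text{ for all }j,\qquad |c_j|\le(\lambda-s)_+\ \text{ on }\mathcal A_1,\qquad |c_j|\le2\lambda-s\ \text{ on }\mathcal A_2\text{ if }s>\lambda.\tag{4}$$

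Here $\mathcal A_1$ and $\mathcal A_2$ are the sets $\{j:|c_j|=\lambda\}$ at $s=0$ and $s=\lambda$. The solution at $s=0$ is the Dantzig selector.

### 2.4 Theoretical Results

#### 2.4.1 A Bound for Arbitrary Designs

In computing $\beta_\lambda(s)$, VISA$_L$ *visits* every $\beta_\lambda(s')$ with $s'\le s$. VISA$_D$ visits only the solutions at $0$, $\min(s,\lambda)$ and $s$.

**Definition 1** *Let $d$ be the number of variables with $|c_j|=\lambda$ at some visited point. Let $\hat p$ be the number with $|c_j|\ge\lambda-2\tau_p$ at some visited point. When $d=0$, read $\hat p/d$ as one.*

Given $\sigma$, both numbers can be read off the fit. Theorem 1 says that the cost of selection is that of a data set with only $\hat p$ predictors.

**Theorem 1** *Fix $\lambda>0$ and $u>0$. Let $\hat\beta$ be the VISA$_D$ estimator for a fixed $s$, or any point on the VISA$_L$ path, possibly chosen using the data. Let $k$ be its number of false positives and $J$ the union of its support with $K$. Then*

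$$\|\hat\beta-\beta\|_2\le\frac{\|c_J\|_2}{\phi(S+k)}+\frac{\|P_J\varepsilon\|_2}{\phi(S+k)^{1/2}},\tag{5}$$

*and, with probability at least $1-p^{-a}-e^{-u}$,*

$$\|P_J\varepsilon\|_2\le\sigma\sqrt{S+2d}+\sigma\sqrt{2(d+1)\log(11\hat p/d)+2u}.\tag{6}$$

Inequality (5) is elementary, and we regard it as void if $\phi(S+k)=0$. The substance is (6). Bound (2) holds on the same event, so one can always use the smaller of the two.

The new bound differs from (2) in three ways. Variables whose covariances have reached zero do not contribute to $\|c_J\|_2$, which is at most $(S+k)^{1/2}\lambda_\infty$. The noise is divided by the square root of the eigenvalue. Most importantly, $\log p$ becomes $\log(11\hat p/d)$. Choosing the tuning parameters from a fixed grid only adds the logarithm of the grid size to $u$.

The proof counts the models that select themselves when all other variables are ignored. For this we use the random sampling argument of Clarkson and Shor (1989); see also Tuza (1987) and, for a related notion of stability, Bousquet *et al.* (2020). The family being counted depends on the noise, so an ordinary union bound over it is not valid. We justify one by a change of measure.

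#### 2.4.2 Bounds That Do Not Involve $k$

To control $k$ and $\hat p$ we use the sparse Riesz condition of Zhang and Huang (2008).

**Definition 2** *The design satisfies $\mathcal R(m)$ if the eigenvalues of $X_J^TX_J$ lie in $[\phi_-,\phi_+]\subset(0,\infty)$ whenever $|J|\le m$. We write $\kappa=\phi_+/\phi_-$.*

Note that $\phi_-\le1\le\phi_+$. Set

$$\bar\tau=\sigma\left\{1+\sqrt{2(1+a)\log(2ep/S)}\right\},\qquad \bar\pi=\{S/(2ep)\}^{aS}.$$

**Theorem 2** *There is an absolute constant $C$ with the following property. Suppose $\mathcal R(m)$ holds with $m\ge C\kappa^3S$. Then, with probability at least $1-\bar\pi$, for all $\lambda\ge4\phi_+^{1/2}\bar\tau$ and all $s\in[0,2\lambda]$, both VISA$_L$ and VISA$_D$ satisfy*

$$k\le d\le C\kappa^3S\qquad\text{and}\qquad\|\hat\beta-\beta\|_2\le C\kappa\lambda\sqrt S/\phi_-.$$

*If in addition $\lambda\ge4\tau_p$, then $\hat p\le C\kappa^3S$.*

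For bounded $\kappa$ and the smallest admissible $\lambda$, the whole path has error of the minimax order $\sigma\sqrt{S\log(ep/S)}$. The last statement makes (6) of order $\sigma\sqrt{S+u}$. The dimension then enters (5) only through $\|c_J\|_2$, the quantity that VISA is built to reduce. Refitting gives an immediate application.

**Corollary 1** *Assume the conditions of Theorem 2, and fix $s$ and $\lambda\ge4\max(\phi_+^{1/2}\bar\tau,\tau_p)$. Let $B$ be the support of the VISA$_D$ estimator and $\tilde\beta$ the OLS fit on $B$. Then, with probability at least $1-\bar\pi-p^{-a}-e^{-u}$,*

$$\|\tilde\beta-\beta\|_2^2\le C'\sigma^2(\kappa^3S+u)/\phi_-+\kappa\|\beta_{K\setminus B}\|_2^2,$$

*where $C'$ is an absolute constant.*

At $s=0$ this is the Gauss-Dantzig selector of Candes and Tao (2007), without thresholding. It therefore attains the oracle order whenever it omits no true variable. The term $k\log p$ of Belloni and Chernozhukov (2013) is absent.

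## 3 Multi-Sweep VISA

We now turn to the error caused by shrinkage and by omitted variables.

### 3.1 Multi-Sweep Methodology

The rules of Section 2.2 make sense for any number of sweeps. Write $\hat\beta^L=\beta_\lambda(L\lambda)$ for the VISA$_L$ estimator after $L$ of them. The published algorithm ends at $\hat\beta^2$. Once a sweep brings in no variable, the path has reached the OLS fit on its model and stays there.

We also consider a variant, VISA$_F$, in which new variables do not wait for the next sweep. It starts at the Lasso solution with model $\mathcal A_1$ and moves straight towards the OLS fit on the current model. If another covariance reaches $\pm\lambda$ on the way, that variable joins the model and the target is recomputed. The path ends when the target is reached. This is the direction used in FLASH (Radchenko and James, 2011), combined with the VISA boundary.

### 3.2 Non-Asymptotic Bounds

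Let $\beta_W$ be $\beta$ with all entries outside $W=\{j:|\beta_j|<2\lambda/\phi_-\}$ set to zero. Define

$$\theta=\frac{\kappa-1}{2\sqrt\kappa},\qquad \varrho_0=\left\{1-\frac{(1-\theta)^2}{36}\right\}^{1/2},\qquad\varrho=\min(3\theta,\varrho_0),$$

where the last two are used only when $\theta<1$.

**Theorem 3** *For each $\kappa_0$ there is a constant $C$ with the following property. Suppose $\mathcal R(m)$ holds with $\kappa\le\kappa_0$ and $m\ge CS$. Fix $\lambda\ge C\bar\tau$ and $u>0$. Then each of the following holds with probability at least $1-\bar\pi-e^{-u}$.*

1. *If $\kappa_0<3+2\sqrt2$, then VISA$_L$ never includes more than $CS$ variables and, for all $L\ge1$,*
$$\|\hat\beta^L-\beta\|_2\le C\left\{\sigma\sqrt{S+u}+\|\beta_W\|_2+\varrho^L\lambda\sqrt S\right\}.\tag{7}$$
2. *For any $\kappa_0$, VISA$_F$ includes at most $CS$ variables, and its endpoint satisfies (7) without the last term.*

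For a design with restricted isometry constant $\delta$ we may take $\phi_\pm=1\pm\delta$. Then $\theta=\delta/\sqrt{1-\delta^2}$, and the condition in part 1 is $\delta<1/\sqrt2$. For the published algorithm, (7) reads

$$\|\hat\beta^2-\beta\|_2\le C\left\{\sigma\sqrt{S+u}+\|\beta_W\|_2+18\,\delta^2\lambda\sqrt S\right\}.$$

By comparison, the Lasso has error of order $\lambda\sqrt S$ for $S$ strong coefficients even when $\delta=0$.

Now take $\lambda=C\bar\tau$. After $O\{\log(\lambda/\sigma)\}$ sweeps, a number that grows like $\log\log(p/S)$, the squared error is of order

$$\sigma^2S+\sum_{j\in W}\beta_j^2.\tag{8}$$

This is never of larger order than (3), with $S_1$ counted at the same threshold, and it can be smaller by the full logarithmic factor. For example, if half of the non-zero coefficients are strong and half are of size $\sigma$, then (8) has order $\sigma^2S$ while (3) has order $\sigma^2S\log(ep/S)$. The threshold defining $W$ has the order $\sigma\sqrt{\log(ep/S)}$ that any estimator needs for a uniform oracle rate (see Ndaoud, 2020).

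The next result shows that the last term of (7) cannot be dropped for a fixed $L$, and that $\theta^L$ is the correct power.

**Theorem 4** *Let $L\ge1$, $M\ge1$ and $N\ge900$ be integers, and let $S=M(1+N+\dots+N^L)$. For any $n>p\ge S$ and $\lambda\ge5^{L+1}\tau_p$, there is a design satisfying $\mathcal R(p)$ with $\theta\le7N^{-1/2}$, and an $S$-sparse $\beta$ with $\beta_W=0$, such that with probability at least $1-p^{-a}$,*

$$\|\hat\beta^L-\beta\|_2\ge\tfrac12N^{-L/2}\lambda\sqrt S\ge\tfrac12(\theta/7)^L\lambda\sqrt S.$$

## 4 Discussion

Bound (2) treats every false positive as though it had been chosen for its correlation with the noise. When $\lambda$ is well above the noise level, a variable can enter only if the error of the current fit has already brought it near the boundary. On a well conditioned design there are few such variables, and choosing among them costs little. This is why VISA$_L$ can reach the oracle rate without ever deleting a variable.

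The results have limitations. If $\lambda\le2\tau_p$ then $\hat p=p$, so Theorem 1 retains a logarithm. Theorems 2 and 3 use an upper sparse eigenvalue, have large constants, and need the order of $\log(ep/S)$ to set the smallest $\lambda$. Feng and Zhang (2019) obtain (3) under a restricted eigenvalue condition alone and adapt to $S$. We do not know whether the bound $3+2\sqrt2$ is necessary for VISA$_L$. Finally, the change of measure uses Gaussian errors, so the extension to generalized linear models remains open.

## A Proof of Theorem 1

We begin with two lemmas, which are also used for Theorem 3. Write $z=X^T\varepsilon$. In the appendices, $\|\cdot\|$ is the Euclidean norm.

**Lemma 1** *Let $\mathcal E_i$ be finitely many Borel subsets of $\mathbb R^n$, with no point belonging to more than $M\ge1$ of them. Suppose that membership of $\varepsilon$ in $\mathcal E_i$ is determined by $P_{J_i}\varepsilon$, where $|J_i|\le N$ and $N\ge1$. Then, with probability at least $1-e^{-u}$,*

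$$\|P_{J_i}\varepsilon\|\le\sigma\sqrt N+\sigma\sqrt{2\log M+2u}\quad\text{for every }i\text{ with }\varepsilon\in\mathcal E_i.$$

Proof: Put $y=\sqrt{2\log M+2u}$, $x=\sqrt N+y$ and $\gamma=x^2/N$. Let $\mathbb P'$ be the law $N(0,\gamma\sigma^2I_n)$. Consider the ratio of the densities of $P_{J_i}\varepsilon$ under the true law and under $\mathbb P'$. At a point of norm greater than $\sigma x$, it is at most

$$\gamma^{N/2}e^{-(1-1/\gamma)x^2/2}=(1+y/\sqrt N)^Ne^{-y\sqrt N-y^2/2}\le e^{-y^2/2}.$$

Since $\mathcal E_i$ is determined by $P_{J_i}\varepsilon$, it follows that

$$\mathbb P(\mathcal E_i,\ \|P_{J_i}\varepsilon\|>\sigma x)\le e^{-y^2/2}\,\mathbb P'(\mathcal E_i).$$

Sum over $i$ and use $\sum_i\mathbb P'(\mathcal E_i)\le M$. ∎

Fix $\lambda$, and for VISA$_D$ also fix $s$. For $U\subset\{1,\dots,p\}$ we define the *$U$-run* of each algorithm. For VISA$_L$ and VISA$_F$, apply the algorithm to the columns in $U$. For VISA$_D$, keep all $p$ coefficients but impose only the constraints with $j\in U$, forming $\mathcal A_1$ and $\mathcal A_2$ within $U$. In each case the $U$-run depends on $\varepsilon$ only through $z_U$.

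VISA$_F$ visits all earlier points of its path, and for it $s$ denotes the path parameter. Let $D_U(s)$ be the set of $j\in U$ with $|c_j|=\lambda$ at some point visited by the $U$-run up to $s$. For VISA$_L$ and VISA$_F$ these sets increase with $s$. For VISA$_D$ only the fixed value of $s$ is considered.

The runs have the following property.

*Stability.* Let $D\subset U$. Suppose that in one of the two runs, $|c_j|<\lambda$ for all $j\in U\setminus D$ at all points visited up to $s$. Then the $D$-run and the $U$-run agree up to $s$.

For the Lasso starting point this follows from the optimality conditions and the uniqueness of the fitted values. Along the VISA$_L$ and VISA$_F$ paths, a variable has no effect until its covariance reaches $\pm\lambda$. For VISA$_D$, apply the following observation to each linear program in turn. Adding satisfied constraints does not change the solution. By convexity, neither does deleting strictly satisfied ones, and the same is true at each step of the lexicographic tie-breaking.

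Call $D$ *self-selecting* if $D_D(s)=D$ for some $s$ under consideration. Stop the $D$-run at the first such $s$. Let $B(D)$ be the support of the resulting estimator and, for a given $\tau>0$, let

$$F(D)=D\cup\{j\le p:\ |\mathbf x_j^TX(b-\beta)|\ge\lambda-\tau\text{ at some visited point }b\}.$$

Whether $D$ is self-selecting, and the sets $B(D)$ and $F(D)$, are determined by $z_D$.

We have $|B(D)|\le|D|$. For VISA$_L$ and VISA$_F$ this is because $B(D)\subset D$. For VISA$_D$, a larger support would carry a non-zero $g$ with $X_D^TXg=0$. Small moves along $\pm g$ are feasible and change the $L_1$ norm linearly, so by optimality they leave it unchanged. One of them is lexicographically smaller, which is impossible.

**Lemma 2** *Fix $\tau>0$ and integers $0\le d\le q$ and $\ell\ge0$. Let $M=(eq/d)^d\sum_{i\le\ell}\binom pi$, where the first factor is one if $d=0$. With probability at least $1-e^{-u}$,*

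$$\|P_{K\cup D\cup B(D)\cup E}\,\varepsilon\|\le\sigma\sqrt{S+2d+\ell}+\sigma\sqrt{2\log M+2u}$$

*for every self-selecting $D$ and every set $E$ such that*

$$|D|=d,\qquad|E|\le\ell,\qquad\{j\in D:|z_j|>\tau\}\subset E,\qquad|F(D)\cup E|\le q.\tag{9}$$

Proof: For each triple $(D,B,E)$, consider the event that $D$ is self-selecting, $B(D)=B$, and (9) holds. It is determined by $z_D$, and hence by $P_{K\cup D\cup B\cup E}\,\varepsilon$. By Lemma 1, it suffices to show that for every fixed $\varepsilon\in\mathbb R^n$ and every $E$, at most $(eq/d)^d$ self-selecting sets satisfy (9). We may assume $d\ge1$.

Form a random set $U$ by keeping each member of $E\cup\{j:|z_j|\le\tau\}$ independently with probability $d/q$. If $D$ is self-selecting and satisfies (9), then the event $U\cap\{F(D)\cup E\}=D$ has probability at least

$$(d/q)^d(1-d/q)^{q-d}\ge(eq/d)^{-d}.$$

On this event, every $j\in U\setminus D$ has $|z_j|\le\tau$ and $j\notin F(D)$. Since $c_j=z_j-\mathbf x_j^TX(b-\beta)$, such a $j$ has $|c_j|<\lambda$ throughout the stopped $D$-run. By stability, $D=D_U(s)$ for some $s$. The sets $D_U(s)$ are nested, so at most one of them has size $d$. The events for different sets $D$ are therefore disjoint, and their probabilities sum to at most one. ∎

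To prove the theorem, apply Lemma 2 with $\tau=\tau_p$ and $\ell=0$. Use it for every $d\ge1$ and $q=2^id$, $i\ge0$, with $u$ replaced by $u+(d+i+2)\log2$. Use it also for $d=0$ and $q=p$, with $u+\log2$. The failure probabilities sum to at most $e^{-u}$. The Gaussian tail bound gives $\|z\|_\infty\le\tau_p$ with probability at least $1-p^{-a}$.

On the intersection of these events, let $D$ be the set of $d$ variables in Definition 1. By stability $D$ is self-selecting, and $J\subset K\cup D\cup B(D)$. Every $j\in F(D)$ has $|c_j|\ge\lambda-2\tau_p$ at some visited point, so $|F(D)|\le\hat p$. For $d\ge1$, choose $i$ with $\hat p\le q<2\hat p$. Then

$$d\log(eq/d)+(d+i+2)\log2\le(d+1)\log(2eq/d)\le(d+1)\log(11\hat p/d),$$

which gives (6). The case $d=0$ is immediate.

Finally, $(\hat\beta-\beta)_J=(X_J^TX_J)^{-1}(z_J-c_J)$ and $X_J(X_J^TX_J)^{-1}z_J=P_J\varepsilon$. These identities give (5).

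## B Proofs of Theorem 2 and Corollary 1

Write $\rho=\lambda(S/\phi_-)^{1/2}$, and $h=b-\beta$ for the error of the point under discussion. Let $\Omega$ be the event that

$$\|P_J\varepsilon\|\le\bar\tau\max(|J|,S)^{1/2}\quad\text{for all }J.$$

There are at most $(ep/S)^i$ sets of size $i\ge S$. By Lemma 1 with $M=1$, each violates the inequality with probability at most $(2ep/S)^{-(1+a)i}$. Smaller sets are contained in sets of size $S$, so $\mathbb P(\Omega)\ge1-\bar\pi$.

We work on $\Omega$, with $\lambda\ge4\phi_+^{1/2}\bar\tau$. Then $\|z_F\|\le\lambda|F|^{1/2}/4$ whenever $S\le|F|\le m$. Separating the $S$ largest entries of $z$ from the rest gives

$$|z^Tg|\le\tfrac\lambda2\left(\sqrt S\|g\|+\|g\|_1\right)\quad\text{for all }g.\tag{10}$$

The next lemma extends the usual count of active constraints (Bickel *et al.*, 2009) from a point to an arc. The *length* of an arc always refers to the curve of fitted values $Xb$.

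**Lemma 3** *Consider a piecewise linear arc, possibly a single point. Suppose its length plus the initial value of $\|Xh\|$ is at most $H$, where $H\ge\rho$ and $16\phi_+H^2/\lambda^2<m$. Then at most $16\phi_+H^2/\lambda^2$ variables have $f_j\ge\lambda/2$, where $f_j=|z_j|+\sup|\mathbf x_j^TXh|$ and the supremum is over the arc.*

Proof: Otherwise take a set $F$ of $\lfloor16\phi_+H^2/\lambda^2\rfloor+1$ such variables, so that $S\le|F|\le m$. Bound each supremum by the initial value plus the total variation. Minkowski's inequality then gives

$$\lambda|F|^{1/2}/2\le\|f_F\|\le\lambda|F|^{1/2}/4+\phi_+^{1/2}H,$$

which contradicts the size of $F$. ∎

Since $|c_j|\le f_j$, the lemma counts all variables that reach the boundary. If $\lambda\ge4\tau_p$, it also counts those contributing to $\hat p$.

*The starting point.* We use the transfer principle of Oliveira (2016),

$$\|Xg\|^2\ge\phi_-\|g\|^2-\|g\|_1^2/(m-1).\tag{11}$$

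To verify it, let $\tilde g$ be the average of $m$ independent vectors, each equal to $\|g\|_1\mathrm{sign}(g_j)$ times the $j$th unit vector with probability $|g_j|/\|g\|_1$. With $\Gamma=X^TX-\phi_-I$ we have

$$0\le\mathbb E\,\tilde g^T\Gamma\tilde g\le(1-1/m)g^T\Gamma g+\|g\|_1^2/m.$$

Let $N\ge S$ and $m-1\ge50N/\phi_-$, and suppose that

$$\|Xg\|^2+\tfrac\lambda2\|g\|_1\le\tfrac52\lambda\sqrt N\|g\|.\tag{12}$$

Then $\|g\|_1\le5\sqrt N\|g\|$, so (11) gives $\|Xg\|^2\ge\phi_-\|g\|^2/2$. Hence $\|g\|\le5\lambda\sqrt N/\phi_-$, and

$$\|g\|_1\le25\lambda N/\phi_-,\qquad\|Xg\|\le4\lambda(N/\phi_-)^{1/2}.\tag{13}$$

For the Lasso, $\|Xh\|^2=z^Th-c^Th$, and the optimality conditions give $-c^Th\le2\lambda\|h_K\|_1-\lambda\|h\|_1$. By (10), $h$ satisfies (12) with $N=S$. Thus $\|Xh\|\le4\rho$ at the Lasso solution.

*VISA$_L$.* Put $H_l=4\rho(5\sqrt\kappa)^l$ and $N_l=16\phi_+H_l^2/\lambda^2$. For large $C$ we have $N_2+S<m$. We claim that, for $l=0,1,2$, the initial value of $\|Xh\|$ plus the length of the first $l$ sweeps is at most $H_l$. This is true for $l=0$.

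If it is true for $l-1$, then $|\mathcal A_l|\le N_{l-1}$ by Lemma 3. While the model has at most $m$ variables, the fitted values in sweep $l$ move at speed

$$\{\mathbf s_{\mathcal A}^T(X_{\mathcal A}^TX_{\mathcal A})^{-1}\mathbf s_{\mathcal A}\}^{1/2}\le(N_{l-1}/\phi_-)^{1/2}.$$

They therefore travel at most $4\sqrt\kappa H_{l-1}$, and the total is at most $H_l$. Lemma 3 then shows that the model has at most $N_l<m$ variables at each successive breakpoint. The speed bound thus holds throughout the sweep, and the claim follows.

We conclude that $k\le d\le N_2$, that $\|h\|\le H_2/\phi_-^{1/2}$, and that $\hat p\le N_2$ if $\lambda\ge4\tau_p$.

*VISA$_D$.* Consider (4) when the constraints tighter than $\lambda$ lie in a set $T$ with $|T|\le N$, where $N\ge S$ and $m-1\ge50N/\phi_-$. Let $g$ minimize $\frac12\|\varepsilon-Xg\|^2+\lambda\|g_{T^c}\|_1$. The covariances of $\beta+g$ vanish on $T$ and are at most $\lambda$ in absolute value elsewhere, so $\beta+g$ is feasible. Also, $\|Xg\|^2=z^Tg-\lambda\|g_{T^c}\|_1$. By (10), $g$ satisfies (12) and hence (13).

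The solution $b$ has $\|b\|_1\le\|\beta\|_1+\|g\|_1$, which implies

$$\|h\|_1\le2\sqrt N\|h\|+25\lambda N/\phi_-.$$

Let $x=\max(\|h\|,25\lambda\sqrt N/\phi_-)$. Then $\|h\|_1\le3\sqrt Nx$, and by (10),

$$\|Xh\|^2\le z^Th+\lambda\|h\|_1\le5\lambda\sqrt Nx.$$

If $x=\|h\|$, then (11) would give $x\le10\lambda\sqrt N/\phi_-$, which is impossible. Therefore $\|h\|\le25\lambda\sqrt N/\phi_-$ and $\|Xh\|^2\le125\lambda^2N/\phi_-$. By Lemma 3, at most $2000\kappa N$ variables have $|c_j|\ge\lambda/2$, provided this number is less than $m$.

Apply this with $N=S$ for $s=0$, with $N=2000\kappa S$ for $s\le\lambda$, and with $N=2(2000\kappa)^2S$ for $s\le2\lambda$. All the conditions on $m$ hold for large $C$. Appendix A showed that the support has at most $d$ elements, so Theorem 2 follows.

For Corollary 1, note that

$$\|X(\tilde\beta-\beta)\|^2=\|P_B\varepsilon\|^2+\|Q_BX\beta\|^2\le\|P_B\varepsilon\|^2+\phi_+\|\beta_{K\setminus B}\|^2.$$

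The left side is at least $\phi_-\|\tilde\beta-\beta\|^2$. Now apply (6) and Theorem 2, using $d\log(11\hat p/d)\le11\hat p$.

## C Proof of Theorem 3

We work on $\Omega$. The symbol $\lesssim$ hides constants that depend only on $\kappa_0$, and $C$ is chosen last. For large $C$, Appendix B gives $\|Xh\|\le4\rho$ at the Lasso solution and $|\mathcal A_1|\le256\kappa S$.

Wielandt's inequality (Horn and Johnson, 2013, Section 7.4) states that if $G$ is positive definite with condition number at most $\kappa$, and $g^Tg'=0$, then

$$|g^TGg'|\le\frac{\kappa-1}{\kappa+1}(g^TGg)^{1/2}(g'^TGg')^{1/2}.$$

Consequently, if $\mathcal A\subset J$, $|J|\le m$ and $g$ is supported on $J\setminus\mathcal A$, then

$$\|P_{\mathcal A}Xg\|\le\theta\|Q_{\mathcal A}Xg\|.\tag{14}$$

*Step 1: omitted variables.* Take a point on either path, with model $\mathcal A$, and a set $J\supset K\cup\mathcal A$ with $|J|\le m$. Define

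$$w=P_{\mathcal A}r,\qquad R=\|P_Jr\|,\qquad\nu=\|P_J\varepsilon\|,\qquad\eta=\nu+\|X\beta_W\|.$$

Let $g$ be $\beta$ restricted to $K\setminus(W\cup\mathcal A)$, and let $v=Q_{\mathcal A}Xg$. Then $P_Jr=w+v+\xi$, where $\xi=P_JQ_{\mathcal A}(\varepsilon+X\beta_W)$ and $\|\xi\|\le\eta$. The non-zero entries of $g$ have size at least $2\lambda/\phi_-$, and $\|v\|^2\ge\phi_-\|g\|^2$. Hence

$$\tfrac12\|v\|^2\ge\lambda\|g\|_1\ge(Xg)^Tr\ge\|v\|^2-\eta\|v\|-\theta\|v\|\|w\|,$$

where the last step uses (14). It follows that

$$\|P_JQ_{\mathcal A}\mathbf Y\|=\|v+\xi\|\le2\theta\|w\|+3\eta.\tag{15}$$

Since $Xh=P_J\varepsilon-P_Jr$, we obtain

$$R\le(4+2\theta)\max(\|w\|,\eta),\qquad\phi_-^{1/2}\|h\|\le R+\nu.\tag{16}$$

Steps 2 and 3 control $w$. They also establish two facts for each algorithm.

(i) The final model has $\lesssim S$ variables.

(ii) Let $J$ be the union of $K$ and the final model. There is a point $b^*$ on the path such that the length up to $b^*$ is $\lesssim\rho$, and $\lesssim\eta^2/\lambda^2$ variables enter after $b^*$.

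*Step 2: VISA$_L$.* Here $\theta$ is bounded away from one. Let $B_l=\mathcal A_1\cup\dots\cup\mathcal A_l$. After $l$ sweeps the model is $B_{l+1}$, and we write $r_l$, $w_l$ and $R_l$ for the corresponding quantities. The covariances on $\mathcal A_{l+1}$ equal $\pm\lambda$, so

$$\lambda^2|\mathcal A_{l+1}|\le\phi_+\|w_l\|^2.\tag{17}$$

For now, assume that all models involved have at most $m$ variables.

Parametrize sweep $l$ by $t\in[0,1]$. Rules 1 and 2 give $P_{B_l}r=(1-t)w_{l-1}$. Thus $\dot r=-w_{l-1}+v$, where $v=Q_{B_l}Xg$ for some $g$ supported on the variables currently held at $\pm\lambda$. Rule 3 gives $(Xg)^T\dot r=0$, that is, $\|v\|^2=(Xg)^Tw_{l-1}$. By (14), $\|v\|\le\theta\|w_{l-1}\|$. The sweep therefore has length at most $2\|w_{l-1}\|$. Moreover $r_l=Q_{B_l}\mathbf Y+\int_0^1v\,dt$, so

$$\|w_l\|\le y_l+\theta\|w_{l-1}\|,\qquad y_l=\|(P_{B_{l+1}}-P_{B_l})\mathbf Y\|.\tag{18}$$

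If $i\le L$ and $J\supset B_{L+1}$, orthogonality gives $\|w_i\|^2+\sum_{l=i+1}^Ly_l^2\le R_i^2$. Applying the triangle inequality to the sequences in (18), and using (17), we find

$$\frac{\lambda^2}{\phi_+}\sum_{l=i}^L|\mathcal A_{l+1}|\le\sum_{l=i}^L\|w_l\|^2\le\frac{R_i^2}{(1-\theta)^2}.\tag{19}$$

We now show by induction that $|K\cup B_{L+1}|\le m$ for every $L$. This holds for $L=0$. Suppose it holds for $L$, and take $J=K\cup B_{L+1}$. On $\Omega$,

$$R_0\le4\rho+\bar\tau(S+|B_{L+1}|)^{1/2}.$$

Provided $\lambda\ge2\phi_+^{1/2}\bar\tau/(1-\theta)$, inequality (19) with $i=0$ gives $|B_{L+1}|\lesssim S$. Hence $\nu$, $R_0$ and $\|w_L\|$ are all $\lesssim\rho$. So is $\|X(\hat\beta^L-\beta)\|$, because $R_L\le R_0+\|w_L\|$. While the model has at most $m$ variables, the next sweep has length at most $2\|w_L\|$, and by Lemma 3 it adds $\lesssim S$ variables. These constants do not depend on $L$ or $m$. For large $C$, the union of $K$ and the model therefore never exceeds size $m$. This completes the induction and proves (i).

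From now on let $J$ be as in (ii). Put $T_l=\sum_{i\ge l}\|w_i\|^2$, so that $T_0\lesssim\rho^2$. Let $l^*$ be the first $l\ge0$ with $\|w_l\|\le\eta$. It exists because $w_l$ is eventually zero.

For $l<l^*$, (16) and (19) give $T_l\le36\|w_l\|^2/(1-\theta)^2$, and hence

$$T_{l+1}=T_l-\|w_l\|^2\le\varrho_0^2T_l.$$

At $l^*$ they give $T_{l^*}\le36\eta^2/(1-\theta)^2$. Thus the first $l^*$ sweeps have total length $\lesssim\rho$, and by (17) at most $\phi_+T_{l^*}/\lambda^2$ variables enter later. This proves (ii).

The same bounds show that $\|w_L\|\lesssim\varrho_0^L\rho+\eta$. In addition, (15) and (18) give $\|w_l\|\le3\theta\|w_{l-1}\|+3\eta$, which we iterate when $3\theta\le\varrho_0$. In either case $\|w_L\|\lesssim\varrho^L\rho+\eta$, and (16) yields

$$\|\hat\beta^L-\beta\|\lesssim\eta+\varrho^L\lambda\sqrt S.\tag{20}$$

*Step 3: VISA$_F$.* Parametrize the path by $t\ge0$ so that $\dot r=-w$. The covariances in the model then satisfy $\dot c_j=-c_j$. Regard $\mathcal A_1$ as entering at time zero.

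Let $F$ be a set of variables that enter during $[t_0,t_1]$. Suppose that $J$ contains $F$ and all variables that entered before $t_1$, and that $|J|\le m$. On this interval,

$$-\frac{d}{dt}R^2=2\|w\|^2\ge\frac2{\phi_+}\sum_{j\in\mathcal A}c_j^2.$$

For $j\in F$, the integral of $2c_j^2$ from its entry time to $t_1$ is $\lambda^2-c_j(t_1)^2$. Also, $\phi_+R(t_1)^2\ge\sum_{j\in F}c_j(t_1)^2$. Adding these gives

$$\lambda^2|F|\le\phi_+R(t_0)^2.\tag{21}$$

Suppose that $N=\lfloor256\kappa S\rfloor+1$ variables enter. Let $F$ be the first $N$ of them, breaking ties arbitrarily, and take $J=K\cup F$ and $t_0=0$. Then (21) gives $\sqrt N\le4\sqrt{\kappa S}+\sqrt{2N}/4$, which is false. This proves (i).

Now take $J$ as in (ii). Let $b^*$ be the first point at which either $\|w\|\le\eta$ or the last variable has entered. Before $b^*$, (16) gives

$$-\dot R=\|w\|^2/R\ge\|w\|/(4+2\theta).$$

The length $\int\|w\|\,dt$ up to $b^*$ is therefore at most $(4+2\theta)R(0)\lesssim\rho$. If variables enter after $b^*$, then $R\lesssim\eta$ at $b^*$, and (21) completes the proof of (ii). At the endpoint $w=0$, so (16) gives

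$$\|\hat\beta-\beta\|\lesssim\eta.\tag{22}$$

*Step 4: the noise.* For either algorithm, let $D$ be the model at $b^*$. It is self-selecting by stability. Take $\tau=\lambda/2$. By (ii) and Lemma 3, $|F(D)|\lesssim S$.

Let $E$ consist of the variables that enter after $b^*$, together with those $j\in D$ for which $|z_j|>\lambda/2$. Then $J=K\cup D\cup E$. Since $\|z_D\|^2\le\phi_+\nu^2$, fact (ii) gives $|E|\lesssim\eta^2/\lambda^2$. By (i), there is a non-random integer $q\lesssim S$ such that $|F(D)\cup E|\le q$ on $\Omega$.

Apply Lemma 2 for all $0\le d,\ell\le q$, with $u$ replaced by $u+2\log(q+1)$. We have $(eq/d)^d\le e^q$ and

$$\sum_{i\le\ell}\binom pi\le(p/S)^\ell(1+S/p)^p\le(p/S)^\ell e^S.$$

Taking $d=|D|$ and $\ell=|E|$, we find that on $\Omega$, outside an event of probability $e^{-u}$,

$$\nu^2\lesssim\sigma^2\{S+u+|E|\log(p/S)\}\lesssim\sigma^2(S+u)+(\bar\tau/\lambda)^2\left(\nu^2+\|X\beta_W\|^2\right).$$

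For large $C$, the term in $\nu^2$ on the right can be moved to the left. Hence $\eta\lesssim\sigma\sqrt{S+u}+\|\beta_W\|$. Substituting into (20) and (22) proves the theorem.

## D Proof of Theorem 4

Index $S$ of the predictors by the nodes of $M$ complete $N$-ary trees, with the leaves at level $1$ and the roots at level $L+1$. Let $\mathbf e_1,\dots,\mathbf e_p$ be centered orthonormal vectors. Put $t=3/\sqrt N\le0.1$ and $\alpha=\sqrt{1-t^2}$. Set $\mathbf x_j=\mathbf e_j$ for the leaves and for predictors outside the trees. For every other node, set

$$\mathbf x_j=\alpha\mathbf e_j-\frac3N\sum_{i\text{ child of }j}\mathbf x_i.$$

The columns of the children are orthonormal, so every column has norm one.

Let $T_{ij}=3/N$ if $i$ is a child of $j$, and zero otherwise. The matrix $T$ has operator norm $t$, and

$$(X^TX)^{-1}=(I+T)\Delta^{-2}(I+T)^T,$$

where $\Delta$ is diagonal with entries $1$ or $\alpha$. We may therefore take $\phi_-=(1-t)/(1+t)$ and $\phi_+=(1-t)^{-2}$. This gives $2/\phi_-<3$ and $\theta=\sinh(\frac12\log\kappa)\le2.2t\le7N^{-1/2}$.

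Let $\zeta_i=5^{i-L-2}$. Define $c^0_j$ to be $\lambda$ on the leaves, $(1-\zeta_i)\lambda$ on level $i\ge2$, and zero outside the trees. Let $b^0$ equal $3\lambda$ on the leaves and zero elsewhere, and put $\beta=b^0+(X^TX)^{-1}c^0$. Then $\beta$ vanishes outside the trees. Entrywise, $\beta\ge b^0+(I+T)^Tc^0$, which is at least $3\lambda$ at every node. Hence $\beta_W=0$.

With probability at least $1-p^{-a}$, we have $|\mathbf e_j^T\varepsilon|\le\tau_p\le\zeta_1\lambda$ for all $j$. On this event, predictors outside the trees never enter. If $j$ is not a leaf, and neither $j$ nor any of its ancestors is in the model, then

$$c_j-c_j^0=\alpha\mathbf e_j^T\varepsilon-\frac3N\sum_{i\text{ child of }j}(c_i-c_i^0).\tag{23}$$

Suppose that $|c_j-c_j^0|\le\zeta_i\lambda$ on level $i$ and that no higher level is in the model. Then (23) gives $|c_j-c^0_j|\le4\zeta_i\lambda<\zeta_{i+1}\lambda$ on level $i+1$. Repeating the argument, all levels above $i$ lie strictly inside the boundary.

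In particular, consider the vector equal to $3\lambda+\mathbf e_j^T\varepsilon$ on the leaves and zero elsewhere. It has $c_j=\lambda$ on the leaves and $|c_j|<\lambda$ elsewhere. It is therefore the Lasso solution, and $\mathcal A_1$ is level $1$.

Suppose that at the start of sweep $l\le L$ the model consists of levels $1,\dots,l$, and that $\mathcal A_l$ is level $l$ with covariances $\lambda$. Each covariance on level $l+1$ starts within $\zeta_{l+1}\lambda$ of $c_j^0$. By (23), it rises three times as fast as those on level $l$ fall, until it is held at $\lambda=c_j^0+\zeta_{l+1}\lambda$. It thus remains within $\zeta_{l+1}\lambda$ of $c^0_j$, and no higher level enters. Hence $\mathcal A_{l+1}$ is level $l+1$.

After $L$ sweeps, each root $j$ has $c_j=\lambda$ and its children have covariance zero. Thus $\mathbf e_j^Tr=\lambda/\alpha$, and $|\mathbf e_j^TX(\hat\beta^L-\beta)|\ge0.96\lambda$. Since $S\le2MN^L$,

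$$\|\hat\beta^L-\beta\|\ge0.96\,\lambda(M/\phi_+)^{1/2}\ge\tfrac12N^{-L/2}\lambda\sqrt S.$$
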